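# How Heavy Can the Tails Be in a Composite Quantile Factor Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which error tails the composite quantile factor estimator tolerates when, as in its definition, factors and loadings are not confined to a compact set. We show that a superfluous factor lowers the check loss by an amount of the same order as the largest absolute row or column sum of the errors. When the two panel dimensions are proportional, the estimator is consistent if and only if $xP(|\varepsilon|>x)\to0$. For errors with a finite mean, all Bai–Ng penalties select the factor number consistently if and only if $x^2P(|\varepsilon|>x)$ is bounded. Under Cauchy errors, the estimator misses a true factor with an explicit probability strictly between zero and one and otherwise converges at the usual rate, and no deterministic penalty is consistent. Clipping the data repairs both failures.

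## 1 Introduction

Heavy tails are a main reason to replace principal component analysis (PCA) by quantile methods in large panels. Chen, Dolado and Gonzalo (2021) estimate factors by minimizing the check loss at one quantile. Following Zou and Yuan (2008), Huang (2023) adds up the losses at several quantiles to obtain the composite quantile factor model (CQFM), and selects the factor number by penalizing the logarithm of the minimized loss.

Huang (2023) reports an anomaly. The information criterion works for most simulated error distributions but fails for Cauchy errors, for which a second penalty is proposed. This is surprising, because quantile regression needs no moments. It leads to our question: *how much check loss can a factor remove by fitting noise alone?*

For least squares the answer is classical. The gain from one factor fitted to pure noise is the squared operator norm of the noise. For centered i.i.d. entries, the expected operator norm is comparable to the expected largest Euclidean norm of a row or column (Seginer, 2000). For tail index below four, the leading eigenvalues come from single entries and have a Poisson limit (Soshnikov, 2004; Auffinger, Ben Arous and Péché, 2009).

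The check loss has no spectral solution, and existing theory restricts either the parameters or the tails. Chen et al. (2021), Park and Oh (2025) and Liu (2026) obtain rates and consistent selection without moments, but minimize over compact sets of factors and loadings. He et al. (2020) study alternating iterates with bounded loadings, and Ando and Bai (2020) impose higher-order moments. For unrestricted $\ell_1$ approximation, Song, Woodruff and Zhong (2019) approximate the noise norm within a factor $1+\epsilon$ under $1+\gamma$ moments, and show that column subset selection cannot do so for Cauchy noise. That precision is too coarse to resolve the gain from one superfluous factor. It is elementary that a sufficiently large cell can capture an unrestricted factor. The difficulty is to bound what every other low-rank matrix can do.

We make three contributions. First, we prove a check-loss counterpart of Seginer's theorem, with no logarithmic factor and no condition on $N/T$. Second, we derive necessary and sufficient tail conditions for estimation and for factor number selection. The critical exponents are one and two, half of those for PCA. Third, for tail index below two we find the first-order expansion of the minimized loss, and from it the probability that the estimator fails under Cauchy errors. All results cover the median factor model as a special case.

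Section 2 gives the model and the estimation results, and Section 3 treats the factor number. Section 4 evaluates the failure probability in two designs. Section 5 concludes. Proofs are in the supplement.

## 2 Model estimation and the asymptotic results

### 2.1 The model and the estimator

Consider
$$Y_{it}=\lambda_{0i}'F_{0t}+\varepsilon_{it},\qquad i\le N,\ t\le T,$$
with $r_0\ge1$ factors, and let $L_0=\Lambda_0F_0'$ be the $N\times T$ common component. Fix $0<\tau_1<\dots<\tau_K<1$. Let $b_{0k}$ be the $\tau_k$-quantile of the error and $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$.

Let $\Theta_r$ consist of all $\theta=(b,L)$ with $b\in\mathbb R^K$ and $\operatorname{rank}L\le r$. The CQFM objective and its minimized value are
$$S(\theta)=\sum_{k,i,t}\rho_{\tau_k}(Y_{it}-b_k-L_{it}),\qquad V(r)=\inf_{\Theta_r}S .$$
An estimator $\hat\theta_r=(\hat b,\hat L)$ is any measurable element of $\Theta_r$ with $S(\hat\theta_r)\le V(r)+1$. We write $\hat L=\hat\Lambda\hat F'$ with $\hat F'\hat F/T=I_r$. This normalization does not restrict $\hat L$.

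Put $S_0=S(b_0,L_0)$, $\bar S(\theta)=E[S(\theta)-S_0]$ and $\bar V(r)=\inf_{\Theta_r}\bar S$. Thus $\bar V(r)$ is the population cost of using only $r$ factors. It is finite without any moments and is zero for $r\ge r_0$.

Let $\mathbf J$ be the matrix of ones and $\|\cdot\|_1$ the sum of absolute entries. The errors of the fitted quantiles and their mean absolute size are
$$M_k(\theta)=L-L_0+(b_k-b_{0k})\mathbf J,\qquad D(\theta)=\max_k\frac{\|M_k(\theta)\|_1}{NT}.$$
A *line* is a row or a column of the panel. The central quantity is
$$R=\max_{\text{lines }\mathcal L}\ \sum_{(i,t)\in\mathcal L}|\varepsilon_{it}| .$$

Limits are along $N=1,2,\dots$ with $T=T_N\to\infty$. Let $n=N+T$ and $C_{NT}=\min(N,T)$. We write $N\asymp T$ if $T/N$ is bounded away from zero and infinity, and $A\asymp_pB$ if $A/B$ and $B/A$ are both $O_p(1)$.

### 2.2 Asymptotic results of the estimators

**Assumption 1.** Factors and loadings are nonrandom. The averages $T^{-1}\sum_t|F_{0t}|^2$ and $N^{-1}\sum_i|\lambda_{0i}|^2$ are bounded, and $\max_t|F_{0t}|=o(\sqrt T)$. For some $c>0$, all large $N$ and all $(x_0,x)\in\mathbb R^{1+r_0}$,
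$$\min\Big\{\frac1T\sum_t|x_0+x'F_{0t}|,\ \frac1N\sum_i|x_0+x'\lambda_{0i}|\Big\}\ge c(|x_0|+|x|).$$

**Assumption 2.** The error has a positive continuous density near each $b_{0k}$.

**Assumption 3.** The errors are i.i.d. with a fixed law, and $E|\varepsilon|^\delta<\infty$ for some $\delta>0$.

Assumption 1 says that the factors are strong and distinct from the intercept. Random factors and loadings independent of the errors are covered by conditioning. Assumption 2 is a local form of the density condition in Huang (2023), and it allows unbounded errors.

**Theorem 1.** *Under Assumptions 2 and 3, for any $L_0$ of rank at most $r_0$ and any fixed $r>r_0$,*
$$S_0-V(r)\asymp_pR .$$

**Remark 1.** The lower bound comes from spending a factor on the heaviest line. The upper bound says that no low-rank matrix, however large or irregular its entries, does better in order.

**Theorem 2.** *Let Assumptions 1–3 hold.*

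*(a) There is $\epsilon_0>0$ such that any estimator $\tilde\theta\in\Theta_{r_0}$ with $S(\tilde\theta)\le S_0+1$ satisfies $D(\tilde\theta)\mathbf 1\{D(\tilde\theta)\le\epsilon_0\}=O_p(C_{NT}^{-1/2})$.*

*(b) If $R=o_p(NT)$, and in particular if $E|\varepsilon|<\infty$, then $D(\hat\theta_{r_0})=O_p(C_{NT}^{-1/2})$ and $S_0-V(r_0)=O_p(n)$.*

*(c) If $N\asymp T$, then $D(\hat\theta_{r_0})\to_p0$ if and only if $xP(|\varepsilon|>x)\to0$. In that case the conclusions of (b) hold.*

**Remark 2.** Part (b) gives the rate of Chen et al. (2021), in mean absolute error, without compactness. Part (a) shows that the objective behaves well near the truth under any polynomial tail. The failure in (c) comes from a lower minimum far from the truth.

For exact limits we add a tail condition.

**Assumption 4.** $N\asymp T$, the function $P(|\varepsilon|>x)$ is regularly varying with index $-\alpha$ for some $\alpha\in(0,2)$, and $\sum_k\tau_k=K/2=:\kappa$.

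The last condition holds for the median and for the grid $\tau_k=k/(K+1)$. Let $X_1\ge X_2\ge\cdots$ be the ordered $|\varepsilon_{it}|$, with ties broken at random, and put $\Sigma_j=X_1+\dots+X_j$ and $\Sigma_0=0$. Choose $a=a_{NT}$ with $NT\,P(|\varepsilon|>a)\to1$. Then $a=n^{2/\alpha+o(1)}$ and, for each fixed $J$,
$$(X_1,\dots,X_J)/a\ \to_d\ (\Gamma_1^{-1/\alpha},\dots,\Gamma_J^{-1/\alpha}),\tag{1}$$
where $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit Poisson process (Resnick, 1987).

**Theorem 3.** *Under Assumptions 1–4, for each fixed $r\ge r_0$,*
$$S_0-V(r)=\max_{0\le j\le r}\{\kappa\Sigma_j-\bar V(r-j)\}+o_p(a).$$

**Remark 3.** To first order, a factor fits either one outlier or part of the signal, and nothing is gained by sharing it between them. For $\alpha>1$ we have $a=o(NT)$, so the signal is kept and the $j$th superfluous factor gains $\kappa X_j$. For $\alpha<1$ the signal disappears from the formula. The two compete on equal terms for Cauchy tails.

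To describe that case, let $\hat P$ be the projection on the $r_0$ estimated factors, and define
$$\mathsf R^2_{\min}=\min_{x\ne0}\frac{|\hat PF_0x|^2}{|F_0x|^2}.$$
This is the smallest uncentered R-squared from regressing a combination of true factors on the estimated ones.

**Theorem 4.** *Let Assumptions 1–4 hold with $xP(|\varepsilon|>x)\to c_0\in(0,\infty)$. Define*
$$p_{NT}=P\Big(\kappa c_0\sum_{l\le j}\Gamma_l^{-1}>\frac{\bar V(r_0-j)}{NT}\ \text{ for some }1\le j\le r_0\Big).$$
*Then $p_{NT}$ is bounded away from $0$ and $1$ for large $N$, and there are events $\mathcal B$ with $P(\mathcal B)-p_{NT}\to0$ such that*
$$\mathsf R^2_{\min}\mathbf 1_{\mathcal B}\to_p0,\qquad D(\hat\theta_{r_0})\mathbf 1_{\mathcal B^c}=O_p(C_{NT}^{-1/2}).$$

## 3 Factor number selection

Fix $r_{\max}>r_0$ and a deterministic penalty $q=q(N,T)>0$. Let $\hat r$ minimize
$$IC(r)=\log\frac{V(r)}{NT}+rq,\qquad 0\le r\le r_{\max}.$$
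The two penalties of Huang (2023) are
$$q=\frac n{NT}\log\frac{NT}n\qquad\text{and}\qquad q=\frac n{NT}\log\log\frac{NT}n.\tag{2}$$
Both satisfy the conditions $q\to0$ and $C_{NT}q\to\infty$ of Bai and Ng (2002).

**Theorem 5.** *Let Assumptions 1–3 hold.*

*(a) Suppose $E|\varepsilon|<\infty$. Then $\hat r$ is consistent for every positive constant multiple of $q$ if and only if $q\to0$ and $R/(NTq)\to_p0$.*

*(b) Suppose $E|\varepsilon|<\infty$ and $N\asymp T$. Then $\hat r$ is consistent for every Bai–Ng penalty if and only if $\sup_xx^2P(|\varepsilon|>x)<\infty$.*

*(c) Under Assumption 4, both penalties in (2) give $P(\hat r=r_{\max})\to1$.*

*(d) Under the conditions of Theorem 4, no penalty $q$ makes $\hat r$ consistent.*

**Remark 4.** Since $R$ is at least of order $n$, the condition $q\to0$ in Theorem 2 of Huang (2023) is not sufficient, even for bounded errors. Part (d) shows that changing the penalty alone cannot repair the Cauchy case. The favorable Cauchy results in that paper also standardize the data, which changes the objective.

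Truncation is a familiar remedy for heavy tails (see, e.g., Fan, Wang and Zhu, 2021). Here it causes no bias, because it leaves the fitted population quantiles unchanged.

**Theorem 6.** *Let Assumptions 1–3 hold and $N\asymp T$. Replace $Y_{it}$ by $\max\{-w,\min(Y_{it},w)\}$, where*
$$w\ge\max\{1,\ 2\max_{i,t,k}|L_{0,it}+b_{0k}|\},\qquad w=O(n/\log n).$$
*Then $D(\hat\theta_{r_0})=O_p(C_{NT}^{-1/2})$. If $nq\to\infty$ and $wq\to0$, then $\hat r$ is consistent.*

**Remark 5.** If factors and loadings have bounded fourth sample moments, then $w=n^{2/3}$ works with either penalty in (2), whatever the tail index.

## 4 Two Cauchy designs

We evaluate Theorem 4 analytically for standard Cauchy errors, where $c_0=2/\pi$.

First, consider the median model with one factor. Let the loadings and the factor each take the values $\pm1$ equally often. By symmetry and convexity the best intercept is zero, so
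$$\frac{\bar V(0)}{NT}=\frac1\pi\int_0^1\arctan s\,ds=\frac1\pi\Big(\frac\pi4-\frac{\log2}2\Big).$$
The estimated factor is asymptotically orthogonal to the true one with limiting probability
$$1-\exp\Big\{-\Big(\frac\pi4-\frac{\log2}2\Big)^{-1}\Big\}\approx0.898 .$$

Second, consider the simulation design of Huang (2023). It has standard normal loadings and three Gaussian AR(1) factors with unit innovation variance, the third with coefficient $0.2$. Assumption 1 holds almost surely. Dropping the third factor gives
$$\frac{\bar V(2)}{NT}\le\frac\kappa{NT}\sum_{i,t}|\lambda_{0i,3}F_{0t,3}|\to\frac{2\kappa}{\pi\sqrt{0.96}} .$$
Hence $\liminf p_{NT}\ge1-e^{-\sqrt{0.96}}>0.62$ for every $K$.

That paper reports R-squared values near $0.99$ at $N=T=300$. Together with Theorem 2(a), this suggests that its alternating algorithm succeeds by stopping near the truth, often away from the global minimum. Choosing among starting values by the lowest loss can then do harm.

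## 5 Conclusions

The noise that an unrestricted quantile factor can fit is measured by the heaviest row or column of the errors. In proportional panels this gives a weak first moment condition for estimation, a weak second moment condition for Bai–Ng selection, and a random loss of factors under Cauchy errors. The compactness assumption in moment-free theory therefore cannot simply be dropped.

Our results concern minimizers under i.i.d. errors, and we prove nothing about the path of a particular algorithm. Two natural extensions are serially dependent errors, where outliers cluster within a line, and the exact constant in Theorem 1 for light tails.

---

# Supplementary Material

## S.1 Lemmas

Positive constants $c,C$ do not depend on $N$, $T$ or the fitted parameter. We write w.p.a.1 for "with probability approaching one". Define
$$\phi(m)=\min(m^2,|m|),\qquad H(M)=\sum_{i,t}\phi(M_{it}),\qquad \mathcal R(M)=\max_{\mathcal L}\sum_{\mathcal L}\min(|\varepsilon_{it}|,|M_{it}|).$$
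Then $\mathcal R(M)\le R$, and by Cauchy–Schwarz
$$\|M\|_1\le\sqrt{NT\,H(M)}+H(M).\tag{S.1}$$

For a given $k$, put $\xi_{it}=\varepsilon_{it}-b_{0k}$ and $\ell_{k,it}(m)=\rho_{\tau_k}(\xi_{it}-m)-\rho_{\tau_k}(\xi_{it})$. Then
$$\ell_{k,it}(m)=\int_0^m(\mathbf 1\{\xi_{it}\le s\}-\tau_k)\,ds=\rho_{\tau_k}(-m)-\min(|\xi_{it}|,|m|)\mathbf 1\{\xi_{it}m>0\}.\tag{S.2}$$
Let $\bar\ell_k=E\ell_{k,it}$ and $Z_{it}=\bar\ell_k-\ell_{k,it}$. The functions $Z_{it}$ are independent, centered, 1-Lipschitz and zero at zero. By (S.2) and Assumption 2,
$$c\,\phi(m)\le\bar\ell_k(m)\le\rho_{\tau_k}(-m)\le|m|,\qquad Z_{it}(m)\le\min(|\xi_{it}|,|m|).\tag{S.3}$$

The first lemma bounds a low-rank matrix by a staircase of comparable size. It iterates the classical maximal-volume basis, which Song et al. (2019) also use. Below, $u\le N$ and $v\le T$ range over $1,2,4,\dots$.

**Lemma 1.** *If $\operatorname{rank}M\le d$, the rows and columns can be reordered so that $h_{it}=\max_{i'\ge i,\,t'\ge t}|M_{i't'}|$ satisfies*
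$$\sum_{u,v}uv\,\phi(h_{uv})\le4d^6H(M).$$

*Proof.* Among the rows, choose a basis of the row space with maximal volume, and complete it to a group of $d$ rows. By Cramer's rule, every row is a combination of this group with coefficients in $[-1,1]$. Put the group first and repeat on the remaining rows; the last group may be smaller. Do the same for the columns.

The groups cut $M$ into boxes of at most $d^2$ cells. By construction, $h_{it}$ is at most $d^2$ times the largest absolute entry in the box containing $(i,t)$. Since $\phi(d^2m)\le d^4\phi(m)$, we get $\sum_{i,t}\phi(h_{it})\le d^6H(M)$. Finally, the sets $(u/2,u]\times(v/2,v]$ are disjoint, each has at least $uv/4$ cells, and $h_{it}\ge h_{uv}$ on each. ∎

The next lemma is the main estimate. Its division into low and high blocks is in the spirit of Friedman, Kahn and Szemerédi (1989).

**Lemma 2.** *Let Assumptions 2 and 3 hold, and fix $k$, $d$ and $\eta>0$. There are an integer $m_0$ and a random variable $\Xi\ge0$ with $E\Xi\le Cn$ such that the following holds. For every $M$ of rank at most $d$, there is a set $\mathcal X$ of cells, covered by $2m_0$ lines, with*
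$$\sum_{(i,t)\notin\mathcal X}Z_{it}(M_{it})\le\eta H(M)+\Xi .$$

*Proof.* We first construct two families of random variables that do not depend on $M$.

*Step 1: quantiles over rectangles.* Fix $\vartheta\in(0,1)$ with $8d^6\vartheta\le\eta/2$. Put $\gamma=2/(\delta\vartheta)$, and let $m_0\ge2\gamma$ be a power of two. For $u,v\ge m_0$, let $s_{uv}$ be the maximum, over all $u\times v$ submatrices, of the $\lceil\vartheta uv\rceil$th largest $|\xi_{it}|$ in the submatrix. A union bound and Markov's inequality give
$$P(s_{uv}>s)\le(eN/u)^u(eT/v)^v\,2^{uv}\,(s^{-\delta}E|\xi|^\delta)^{\vartheta uv}=(g_{uv}/s)^{2uv/\gamma}.$$
Here
$$g_{uv}=C_1\sqrt{x_{uv}y_{uv}},\qquad x_{uv}=(eN/u)^{\gamma/v},\qquad y_{uv}=(eT/v)^{\gamma/u},$$
and $C_1=2^{\gamma/2}(E|\xi|^\delta)^{1/\delta}$. Integration gives $E(s_{uv}-g_{uv})_+\le\gamma g_{uv}/(uv)$. Therefore
$$uv\,E(s_{uv}-eC_1)_+\le\gamma g_{uv}+C_1uv\big(x_{uv}\mathbf 1\{x_{uv}>e\}+y_{uv}\mathbf 1\{y_{uv}>e\}\big).$$

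We have $x_{uv}\le(eN/u)^{1/2}$, and $x_{uv}>e$ requires $v<\gamma\log(eN/u)$. The $x$-terms thus sum to at most
$$C\sum_uu\,(eN/u)^{1/2}\log(eN/u)\le CN .$$
Likewise the $y$-terms sum to at most $CT$. Also $\sum g_{uv}\le C\sqrt n\log^2n$. Hence
$$\Xi_1=\sum_{u,v\ge m_0}uv\,(s_{uv}-eC_1)_+\quad\text{satisfies}\quad E\Xi_1\le Cn .$$

*Step 2: quadratic control over rectangles.* Put $A=\max(1,eC_1/\vartheta)$ and $\eta'=\eta/(2A)$. Let $\omega_N(j)=j\log(eN/j)$, which is increasing on $[1,N]$. For $z\ge1$, consider the nonempty rectangles $I\times I'$ with $\omega_N(|I|)\le z$ and $\omega_T(|I'|)\le z$. There are at most $e^{2z}$ of them, and their sides are at most $z$. Let $\mathcal M_z$ be the matrices of rank at most $d$ supported on one of them. Define
$$\Psi(x)=\sup_{M\in\mathcal M_z,\ \|M\|_F\le x}\Big|\sum Z_{it}(M_{it})\Big|,\qquad U(z)=\sup_{M\in\mathcal M_z}\Big\{\sum Z_{it}(M_{it})-\eta'\|M\|_F^2\Big\}.$$

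Let $\sigma$ be a matrix of independent signs. In the $L^4$ norm of the supremum, symmetrization costs a factor 2, and replacing the contractions $Z_{it}(m)$ by $m$ costs another factor 2 (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For $M$ supported on $I\times I'$ we have $|\langle\sigma,M\rangle|\le\sqrt d\,\|M\|_F\|\sigma_{I\times I'}\|_{op}$. Quarter-nets of the two spheres and Hoeffding's inequality give
$$P\big(\max_{I\times I'}\|\sigma_{I\times I'}\|_{op}>y\big)\le2e^{2z}9^{2z}e^{-y^2/8}.$$
It follows that $E\Psi(x)^4\le Cx^4z^2$. Now
$$U(z)\le\Psi(\sqrt z)+\sum_{j\ge0}\big(\Psi(2^{j+1}\sqrt z)-\eta'4^jz\big)_+ .$$
Since $(x-y)_+\le x^4/y^3$ for $x,y>0$, we obtain $EU(z)\le Cz$. Hence
$$\Xi_2=\sum_uU(2\omega_N(u))+\sum_vU(2\omega_T(v))\quad\text{satisfies}\quad E\Xi_2\le Cn .$$

*Step 3: decomposition of $M$.* Order $M$ as in Lemma 1; this does not change $\Xi_1$ or $\Xi_2$. Cut it into blocks $[u,2u)\times[v,2v)$, truncated at the boundary. On block $(u,v)$ we have $|M_{it}|\le h_{uv}$. Call the block *high* if $h_{uv}>A$ and *low* otherwise. Let $\mathcal X$ be the union of the high blocks with $\min(u,v)<m_0$.

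In any other high block, fewer than $\vartheta uv$ cells have $|\xi_{it}|>s_{uv}$. By (S.3), the block contributes at most
$$\vartheta uv\,h_{uv}+uv\,s_{uv}\le2\vartheta uv\,\phi(h_{uv})+uv\,(s_{uv}-eC_1)_+ .$$
By Lemma 1, these blocks contribute at most $\eta H(M)/2+\Xi_1$ in total.

For each $u$, merge the low blocks $(u,v)$ with $\omega_T(v)\le\omega_N(u)$. Their union is a rectangle. If $v^*$ is the largest such $v$, it has fewer than $2v^*$ columns. So the restriction of $M$ to it lies in $\mathcal M_{2\omega_N(u)}$. For each $v$, merge the remaining low blocks in the same way. On low blocks $M_{it}^2\le A\phi(M_{it})$, so they contribute at most $\eta H(M)/2+\Xi_2$. Take $\Xi=\Xi_1+\Xi_2$. ∎

By (S.3), the cells of $\mathcal X$ contribute at most $2m_0\mathcal R(M)+Cn$. So for each $\eta\in(0,1)$, uniformly over $M_1,\dots,M_K$ of rank at most $d$,
$$\sum_{k,i,t}\ell_{k,it}(M_{k,it})\ge(1-\eta)\sum_{k,i,t}\bar\ell_k(M_{k,it})-C_\eta\max_k\mathcal R(M_k)-O_p(n).\tag{S.4}$$
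Taking $d=r+r_0+1$ gives, uniformly on $\Theta_r$,
$$S(\theta)-S_0\ge\tfrac12\bar S(\theta)-C\max_k\mathcal R(M_k(\theta))-O_p(n),\qquad \bar S(\theta)\ge c\sum_kH(M_k(\theta)).\tag{S.5}$$

The next lemma shows that a fit near the truth has no rank left to spend on a line. Its averaging weights resemble the diversified projections of Fan and Liao (2022).

**Lemma 3.** *Let Assumptions 1–3 hold, and consider matrices $M=L-L_0+\beta\mathbf J$ with $\operatorname{rank}L\le r_0$ and $\beta\in\mathbb R$. For each $\eta>0$ there is $\epsilon>0$ such that, for large $N$ and uniformly over $\|M\|_1\le\epsilon NT$,*
$$\operatorname{rank}L=r_0\qquad\text{and}\qquad\mathcal R(M)\le\eta H(M)+O_p(n).$$

*Proof.* We treat rows; columns are symmetric. By Assumption 1, each functional $x_0\mathbf 1+\Lambda_0x\mapsto x_j$ has norm at most $C/N$ for the $\ell_1$ norm. By Hahn–Banach, there is an $r_0\times N$ matrix $W$ with
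$$W\Lambda_0=I,\qquad W\mathbf 1=0,\qquad |W_{ji}|\le C/N .$$
Then $WL=F_0'+\Delta$, where $\Delta=WM$ and $\|\Delta\|_1\le C\|M\|_1/N\le C\epsilon T$. For small $\epsilon$, Assumption 1 makes the rows of $WL$ linearly independent. So $L$ has rank $r_0$, and these rows span its row space.

Write row $i$ of $L$ as $(\lambda_{0i}+x)'(F_0'+\Delta)$. Row $i$ of $M$ is then
$$\beta\mathbf 1'+x'F_0'+(\lambda_{0i}+x)'\Delta .$$
Put $z=|\beta|+|x|$ and $H=H(M)$. By $|\lambda_{0i}|\le C\sqrt N$ and (S.1),
$$\omega:=|\lambda_{0i}|\,\|\Delta\|_1\le C(\sqrt{TH}+H/\sqrt N).$$
The row has $\ell_1$ norm at most $H+T$, so Assumption 1 gives $cTz\le H+T+\omega+C\epsilon Tz$. For small $\epsilon$ this yields $Tz\le C(H+T)$.

For $\vartheta\in(0,1)$, let $s_i$ be the $\lceil\vartheta T\rceil$th largest $|\varepsilon_{it}|$ in the row. Fewer than $\vartheta T$ cells exceed it. Cauchy–Schwarz on those cells gives
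$$\sum_t\min(|\varepsilon_{it}|,|M_{it}|)\le Ts_i+C(\sqrt\vartheta+\epsilon)Tz+\omega\le Ts_i+\eta H+C_\eta T$$
for small $\vartheta,\epsilon$ and large $N$.

Finally, $N\le2^T(1+N/T)$. Once $\delta\vartheta T\ge1$, a union bound gives
$$P\big(\max_is_i>B(1+N/T)\big)\le4^T(B^{-\delta}E|\varepsilon|^\delta)^{\vartheta T},$$
which tends to zero for large $B$. Hence $T\max_is_i=O_p(n)$. ∎

Assumption 1 gives $\|L_0\|_1\le CNT$. With the rank statement of Lemma 3, (S.1) and (S.3), this shows that for large $N$,
$$cNT\le\bar V(r)\le CNT\qquad(r<r_0).\tag{S.6}$$

The last lemma is a version of a standard heavy-tail fact (compare Soshnikov, 2004). Let $R^-$ be defined as $R$, but with the largest term of each line omitted.

**Lemma 4.** *For any $s>0$, with probability at least $1-1/n$, every line satisfies*
$$\sum_{\mathcal L}\min(|\varepsilon_{it}|,s)\le2nE\min(|\varepsilon|,s)+2s\log n .$$
*If $E|\varepsilon|^\beta<\infty$, then $R^-=O_p(n+n^{3/(2\beta)}\log n)$.*

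*Proof.* The first claim follows from $e^x\le1+2x$ on $[0,1]$, the exponential Markov inequality and a union bound over $n$ lines. Now take $s=n^{3/(2\beta)}$. The probability that some line has two entries above $s$ is at most $n^3P(|\varepsilon|>s)^2\to0$. Also $nE\min(|\varepsilon|,s)$ is $O(n)$ if $\beta\ge1$, and at most $Cns^{1-\beta}\le Cs$ if $\beta<1$. ∎

## S.2 Proof of Theorem 1

Inequality (S.5) gives $S_0-V(r)\le CR+O_p(n)$. The law of large numbers on a longest line gives $n=O_p(R)$. This proves the upper bound.

Let $\varrho_b(x)=\sum_k\rho_{\tau_k}(x-b_k)$, let $x^*$ minimize $\varrho_{b_0}$, and put $g=\varrho_{b_0}-\varrho_{b_0}(x^*)$. Replace $L_{0,it}$ by $Y_{it}-x^*$ on one line $\mathcal L$. This raises the rank by at most one and lowers the loss by $\sum_{\mathcal L}g(\varepsilon_{it})$.

We have $g\ge0$, with $g>0$ on $(-\infty,b_{01})$. Hence $\max_{\mathcal L}\sum_{\mathcal L}g(\varepsilon_{it})\ge cn$ w.p.a.1. Since $|x|\le C(g(x)+1)$, this maximum is also at least $cR$ w.p.a.1. ∎

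## S.3 Proof of Theorem 2

(a) Insert Lemma 3, with small $\eta$, into (S.5). Uniformly over $\theta\in\Theta_{r_0}$ with $D(\theta)\le\epsilon_0$,
$$S(\theta)-S_0\ge c\sum_kH(M_k(\theta))-O_p(n).\tag{S.7}$$
The claim follows from (S.1).

(b) By (S.5) and (S.1), $D(\hat\theta_{r_0})\to_p0$. Both conclusions then follow from (S.7). If $E|\varepsilon|<\infty$, then $R=o_p(NT)$, because for every $B$
$$R\le Bn+\sum_{i,t}|\varepsilon_{it}|\mathbf 1\{|\varepsilon_{it}|>B\}.$$

(c) If $xP(|\varepsilon|>x)\to0$, a union bound gives $X_1=o_p(NT)$, and Lemma 4 with $\beta=0.9$ gives $R^-=o_p(NT)$. Since $R\le X_1+R^-$, part (b) applies.

Otherwise, take $x_j\to\infty$ with $x_jP(|\varepsilon|>x_j)\ge c$. Fix a large $B$, and let $N_j$ be the largest $N$ with $BNT\le x_j$. Along $N_j$ we have $x_j\le CBNT$, so $P(X_1>BNT)$ stays away from zero.

Let $L$ equal $Y$ at the cell of $X_1$ and zero elsewhere. On $\{X_1>BNT\}$,
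$$S(b_0,L)-S_0\le K\|L_0\|_1+C-cX_1\le-2NT .$$
Since $|S(\theta)-S_0|\le KNT\,D(\theta)$, this forces $D(\hat\theta_{r_0})\ge1/K$. ∎

## S.4 Proof of Theorem 3

We have $n=o(a)$, and Lemma 4 with $\beta\in(3\alpha/4,\alpha)$ gives $R^-=o_p(a)$. Hence $R=O_p(a)$.

*Lower bound.* Fix $j$, and take a nonrandom $\theta\in\Theta_{r-j}$ with $\bar S(\theta)\le\bar V(r-j)+1$. By (S.1) and (S.6), $\|M_k\|_1=O(NT)$.

Since $Z_{it}$ is centered, (S.3) gives $E|Z_{it}(m)|\le2E\min(|\xi|,|m|)$. For $B\ge1$, use this bound where $|M_{k,it}|>B$ and a variance bound elsewhere:
$$E\Big|\sum Z_{it}(M_{k,it})\Big|\le B\sqrt{NT}+2H(M_k)\,E\min(|\xi|/B,1).$$
As $B$ is arbitrary, $S(\theta)-S_0=\bar S(\theta)+o_p(\bar S(\theta)+a)$.

Now add $\varepsilon_{it}$ to $L_{it}$ at the cells of $X_1,\dots,X_j$. The rank is at most $r$. Since $\sum_k\rho_{\tau_k}(x)=\kappa|x|$, the loss at the $l$th cell falls by at least $\kappa X_l-2\sum_k|b_{0k}+M_{k,it}|$. That cell is uniformly distributed, so the last sum is $O_p(1)$. Therefore
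$$S_0-V(r)\ge\kappa\Sigma_j-\bar V(r-j)-o_p(\bar V(r-j)+a).$$
The maximum in the theorem is nonnegative, so a maximizing $j$ has $\bar V(r-j)\le\kappa\Sigma_j=O_p(a)$. This proves the lower bound.

*Upper bound.* For $\hat\theta_r$, put $Q^0=\hat L+\hat b_1\mathbf J$ and $\beta_k=\hat b_k-\hat b_1$, so that $S(\hat\theta_r)=\sum\varrho_\beta(Y_{it}-Q^0_{it})$. By (S.5) and (S.1), $\|M_k\|_1=O_p(NT+a)$. Since $M_k-M_1$ is a constant matrix,
$$\|Q^0\|_1/n=o_p(a),\qquad n\max_k|\beta_k|=o_p(a).\tag{S.8}$$
The function $\varrho_\beta$ is $\kappa$-Lipschitz and lies within $\sum_k|\beta_k|$ of $\kappa|x|$.

Fix $J\ge r$. The *cross* of a cell is the union of its row and column, and its *arms* are the cross without that cell. Because $R^-=o_p(a)$, the cells of $X_1,\dots,X_J$ lie in distinct lines w.p.a.1, and the absolute errors on their arms sum to $o_p(a)$. The cells are uniformly distributed, so $L_0$ has $\ell_1$ mass $O_p(n)$ on their crosses.

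We remove these crosses one at a time. Let $\Omega_l$ be the rectangle left after $l$ removals. Suppose $Q=Q^{l-1}=L+\hat b_1\mathbf J$ is given on $\Omega_{l-1}$, and let $(i,t)$ be the cell of $X_l$. Let $x$ be the $i$th unit vector minus the uniform probability vector, and define $y$ in the same way for column $t$. Both have zero sum, so
$$\mathbf u:=Qy=Ly,\qquad \mathbf v':=x'Q=x'L,\qquad h_l:=x'Qy=x'Ly .$$
Put $s_l=\sum_{i'\ne i}|\mathbf u_{i'}|+\sum_{t'\ne t}|\mathbf v_{t'}|$. Up to $O(\|Q\|_1/n)$, $h_l$ equals $Q_{it}$ and $s_l$ equals the mass of $Q$ on the arms. So the loss on the cross within $\Omega_{l-1}$ is at least
$$\kappa\big(s_l+\big|X_l-|h_l|\big|\big)-o_p(a).\tag{S.9}$$

*Case A: $s_l\ge2|h_l|$.* Let $Q^l$ be the restriction of $Q$ to $\Omega_l$. The bound (S.9) is at least $\kappa X_l+\kappa(s_l+|h_l|)/3-o_p(a)$.

*Case B: $s_l<2|h_l|$.* Let $Q^l$ be the restriction of $Q-\mathbf u\mathbf v'/h_l$. This is Wedderburn's rank reduction: the kernel of $L-Lyx'L/h_l$ contains $\ker L$ and $y\notin\ker L$, so the rank of $L$ drops by one. On $\Omega_l$ the change has $\ell_1$ norm at most $s_l^2/(4|h_l|)\le s_l/2$. The resulting increase in loss is therefore at most the loss on the removed cross, plus $o_p(a)$.

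In both cases $\|Q^l\|_1\le3\|Q^{l-1}\|_1$, so (S.8) persists through the $J$ steps. Let $j\le r$ be the number of steps in Case B.

Let $M_k^J$ equal $Q^J-L_0+(\beta_k-b_{0k})\mathbf J$ on $\Omega_J$ and zero elsewhere, and put $\bar S_J=\sum\bar\ell_k(M^J_{k,it})$. These matrices have rank at most $r+r_0+1$, and $\mathcal R(M_k^J)\le X_{J+1}+R^-$. The true parameter has loss $\kappa\Sigma_J+o_p(a)$ on the crosses. Adding up the steps and applying (S.4) gives
$$S(\hat\theta_r)-S_0\ge(1-\eta)\bar S_J+\frac\kappa3\sum_{l\text{ in Case A}}(s_l+|h_l|)-\kappa\Sigma_j-C_\eta X_{J+1}-o_p(a),\tag{S.10}$$
where $C_\eta$ does not depend on $J$.

Extend $Q^J$ to the whole panel by filling the deleted rows with its average row, and then the deleted columns with the average column. With intercepts $\hat b$, this gives an element of $\Theta_{r-j}$. By (S.8), the added population loss is $o_p(a)$. Hence
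$$\bar S_J\ge\bar V(r-j)-o_p(a).\tag{S.11}$$

Let $G_0\ge0$ be the maximum in the theorem. By (S.10) and (S.11),
$$S_0-V(r)\le(1-\eta)G_0+\eta\kappa rX_1+C_\eta X_{J+1}+o_p(a).$$
Choose $\eta$ small and then $J$ large. Since $\Gamma_{J+1}\to\infty$, (1) completes the proof. ∎

## S.5 Proof of Theorem 4

Take $a=c_0NT$, and put
$$G=\max_{1\le j\le r_0}\{\kappa\Sigma_j-\bar V(r_0-j)\},\qquad\mathcal B=\{G>0\}.$$
By (S.6), $p_{NT}$ stays away from 0 and 1, and every subsequence has a further one along which all $\bar V(r_0-j)/NT$ converge. Each $\sum_{l\le j}\Gamma_l^{-1}$ has a continuous law. So (1) gives $P(\mathcal B)-p_{NT}\to0$ and
$$\lim_{\zeta\downarrow0}\limsup_NP(|G|\le\zeta NT)=0 .$$
It suffices to treat the following two events for fixed $\zeta>0$.

*The event $G<-\zeta NT$.* If $j\ge1$ in (S.10), then by (S.11)
$$1\ge(1-\eta)\zeta NT-\eta\kappa r_0X_1-C_\eta X_{J+1}-o_p(NT).$$
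This has arbitrarily small limiting probability when $\eta$ is small and $J$ is large.

If $j=0$, then $Q^J$ is a restriction of $Q^0$. Inequality (S.10) bounds both $\bar S_J$ and the mass of $Q^0$ on the crosses by $C_\eta'X_{J+1}+o_p(NT)$. Enlarging $J$ and using (S.1), we get $D(\hat\theta_{r_0})\le\epsilon_0$ outside an event of arbitrarily small limiting probability. Theorem 2(a) gives the rate.

*The event $G>\zeta NT$.* All statements here hold outside an event of vanishing probability. Theorem 3 and (S.5) give $\mathcal R(M_k)\ge c\zeta NT$ for some $k$. Now $\mathcal R(M_k)\le R^-+\max|M_{k,it}|$, while $\max|L_{0,it}|=O(n)$. So some cell has $|Q^0_{it}|\ge c\zeta NT$, although $\|Q^0\|_1=O_p(NT)$.

Let $\mathbf v'$ be row $i$ of $Q^0$ minus the average row. The intercept cancels, so $\mathbf v$ lies in the span of $\hat F$. Moreover $|\mathbf v|\ge c\zeta NT$ and $\|\mathbf v\|_1=O_p(NT)$. Assumption 1 implies $F_0'F_0\ge cT\,I$. So the projection of $\mathbf v$ on the span of $F_0$ has length at most
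$$CT^{-1/2}\max_t|F_{0t}|\,\|\mathbf v\|_1=o_p(|\mathbf v|).$$
The two spans have the same dimension, so their smallest canonical correlation is $o_p(1)$. Its square is $\mathsf R^2_{\min}$. ∎

## S.6 Proof of Theorem 5

(a) The ratio $S_0/NT$ converges in probability to a positive constant. By (S.5) and (S.6), w.p.a.1 every $V(r)/NT$ lies in a fixed compact subset of $(0,\infty)$, and
$$c\le\log V(r)-\log V(r_0)\le C\qquad(r<r_0).\tag{S.12}$$
For $r>r_0$, Theorem 1 gives $\log V(r_0)-\log V(r)=O_p(R/NT)$. This proves sufficiency.

For necessity, put $\Delta=V(r_0)-V(r_0+1)$. The proof of Theorem 1 and Theorem 2(b) give $\Delta\ge cR-O_p(n)$ w.p.a.1. We claim that also $\Delta\ge cn$ w.p.a.1.

Suppose $T\ge N$; otherwise use columns. Refit the row of $\hat\theta_{r_0}$ with the largest loss, as in Section S.2. This gives
$$\Delta\ge V(r_0)/N-T\min_x\varrho_{\hat b}(x)-1 .$$
The minimum is a continuous function of the differences $\hat b_k-\hat b_1$. These are within $2D(\hat\theta_{r_0})=o_p(1)$ of their true values. So the right side is $T(Eg(\varepsilon)-o_p(1))$, which proves the claim. Hence $R=O_p(\Delta)$.

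If every multiple of $q$ is consistent, then $\Delta/(NTq)\to_p0$, and so $R/(NTq)\to_p0$. The upper bound in (S.12) likewise forces $q\to0$.

(b) By (a), all Bai–Ng penalties are consistent exactly when $R=O_p(n)$. If $x^2P(|\varepsilon|>x)$ is bounded, then $X_1=O_p(n)$, and Lemma 4 with $\beta\in(3/2,2)$ gives $R^-=O_p(n)$.

Conversely, $X_1=O_p(n)$ implies $NT\,P(|\varepsilon|>Bn)\le1$ for some $B$ and all large $N$. Since $n\asymp N\asymp T$, the tail bound follows.

(c) Take a maximizing $j$ in Theorem 3 at rank $r-1$, and use $j+1$ at rank $r$. This gives
$$V(r-1)-V(r)\ge\kappa X_r-o_p(a)\qquad(r>r_0).\tag{S.13}$$
For $\beta<\min(\alpha,1)$,
$$V(0)\le K\Big(\sum|\varepsilon_{it}|^\beta\Big)^{1/\beta}+CNT=O_p(n^{2/\beta}).$$
Choose $\beta$ with $2/\alpha-2/\beta>-1$. The penalties in (2) are $n^{-1+o(1)}$, so
$$\{\log V(r_{\max}-1)-\log V(r_{\max})\}/q\to_p\infty .$$
Since $V$ is nonincreasing, $\hat r=r_{\max}$ w.p.a.1.

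(d) Truncation at $NT\log(NT)$ and Chebyshev's inequality give $S_0/(NT\log(NT))\to_p\kappa c_0$. Also $V(r)=S_0+O_p(NT)$ for every $r\le r_{\max}$.

Suppose $\hat r$ is consistent. Comparing $r_0$ with $r_0-1$ gives $q\log(NT)=O(1)$. Comparing $r_0$ with $r_0+1$ then gives $V(r_0)-V(r_0+1)\le CNT$ w.p.a.1, for a fixed $C$. This contradicts (S.13) and (1), because $\Gamma_{r_0+1}^{-1}$ is unbounded. ∎

## S.7 Proof of Theorem 6

A superscript $w$ marks quantities computed from the clipped data. The residual $\xi^w_{it}=Y^w_{it}-L_{0,it}-b_{0k}$ has the sign of $\xi_{it}$, and
$$\min(|\xi_{it}|,w/2)\le|\xi^w_{it}|\le\min(|\xi_{it}|,2w).$$
By (S.2), $\ell^w_{k,it}\ge\ell_{k,it}$ and $\bar\ell_k-\ell^w_{k,it}\le\min(|\xi_{it}|,2w)$. In Lemma 2, use the first inequality off $\mathcal X$ and the second on $\mathcal X$.

Put $\mu=E\min(|\varepsilon|,2w)$, so that $c\le\mu\le2w$. By Lemma 4, the largest line sum of $\min(|\varepsilon_{it}|,2w)$ is $O_p(n\mu)$. Hence, uniformly on $\Theta_r$,
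$$S^w(\theta)-S_0^w\ge\tfrac12\bar S(\theta)-O_p(n\mu),\qquad n\mu=o(NT).\tag{S.14}$$
Thus $D(\hat\theta_{r_0})\to_p0$. Inequality (S.7) also holds for $S^w$, because $\ell^w_{k,it}\ge\ell_{k,it}$. The rate follows.

The mean of $S_0^w$ has exact order $NT\mu$, and its variance is at most $CNTw\mu$. So $cNT\mu\le S_0^w\le CNT\mu$ w.p.a.1. By (S.14),
$$\log V^w(r_0)-\log V^w(r)=O_p(1/n)\qquad(r>r_0).$$
By (S.14) and (S.6), w.p.a.1,
$$\log V^w(r)-\log V^w(r_0)\ge\log(1+c/\mu)\ge c'/w\qquad(r<r_0).$$
The conditions $nq\to\infty$ and $wq\to0$ now give $P(\hat r=r_0)\to1$. ∎
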